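\documentclass[11pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newenvironment{proof}{\addvspace{\medskipamount}\par\noindent{\it Proof}.}
{\unskip\nobreak\hfill$\Box$\par\addvspace{\medskipamount}}

\newcommand{\brak}[1]{\left(#1\right)}
\newcommand{\crl}[1]{\left\{#1\right\}}
\newcommand{\edg}[1]{\left[#1\right]}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}[1]{{\mathbb{E}}\left[#1\right]}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}

\begin{document}

\title{Optimal consumption and investment\\ with general constraints:\\
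an elementary proof of the Cheridito--Hu theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

{\bf Abstract.} We give a short proof of the theorems of Cheridito and Hu on optimal
consumption and investment with exponential, logarithmic and power utility. The assumptions
are theirs: the market is Brownian, the data are bounded, and the stochastic constraints
are closed but need not be convex. Consumption is unconstrained in the exponential case,
and there is no final payment in the other two. The proof uses It\^o calculus and
Lipschitz BSDEs. It needs no result on quadratic BSDEs, no BMO theory and no change of
measure. The quadratic BSDEs in the theorems are solved by applying It\^o's formula to the
logarithm of the difference of two approximate solutions.

\section{Introduction}

An investor with income rate $e_t$ and a payment $E$ due at time $T$ trades in a possibly
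incomplete Brownian market and consumes at rate $c_t$. The aim is to maximize
$$
\E{\int_0^T \alpha e^{-\beta t} u(c_t) dt + e^{-\beta T} u(X_T + E)},
$$
where $X$ is wealth and $u$ is an exponential, logarithmic or power utility function.
For bounded data and closed stochastic constraints that admit a bounded strategy,
Cheridito and Hu \cite{CH} expressed the optimal value and all optimal strategies through
the solution of a BSDE. For exponential utility they leave consumption unconstrained.
For the other utilities they take $E = 0$ and income proportional to wealth.
Their proof extends the martingale method of Hu et al. \cite{HIM}.
It takes the solutions of the quadratic BSDEs and their BMO property from
Kobylanski \cite{Kob}, Briand and Hu \cite{BH} and Morlais \cite{Mor}. It also uses the
theory of BMO martingales \cite{Kaz} and conditional analysis \cite{CKV}. Uniform
integrability at the optimum is then shown by three separate arguments, each with a change
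of measure and H\"older's inequality.

The purpose of this paper is to prove the three theorems of \cite{CH}, including existence
and uniqueness for their BSDEs, without these tools. Apart from basic stochastic calculus,
we only use existence and comparison for Lipschitz BSDEs. The work is done by two
applications of It\^o's formula. The first gives an energy bound and, at the same time, the
uniform integrability needed in all three of the arguments just mentioned. The second
concerns a decreasing sequence of Lipschitz approximations $(Y^k,Z^k)$. Applied to
$\log(1 + (Y^k - Y^l)/\varepsilon)$, it shows that convergence of the {\sl numbers} $Y^k_0$
forces convergence of both {\sl processes} $Y^k$ and $Z^k$. This replaces the monotone
stability theorem of \cite{Kob}.

We have not seen the second argument used for BSDEs. Logarithmic estimates of this type
are known for forward equations; see Crippa and De Lellis \cite{CD} and
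Champagnat and Jabin \cite{CJ}. Other routes to quadratic BSDEs, which cover more drivers
than ours, use a fixed point in BMO (Tevzadze \cite{Tev}), BMO estimates and Malliavin
calculus (Briand and Elie \cite{BE}) or the stability of quadratic semimartingales
(Barrieu and El Karoui \cite{BEK}). Our remaining ingredients are adaptations of known ones.
The drivers and the utility processes are those of \cite{CH}. Writing the optimal utility
process as a stochastic exponential comes from \cite{HIM}, where there is no consumption
and the martingale property is deduced from BMO theory. Monotone approximation and the test
function $e^{\lambda y}$ are used in \cite{Kob}. The stopping argument in
Lemma \ref{lemmart} is the classical non-explosion test; see Blanchet and Ruf \cite{BR}.
For convex constraints, Hu et al. \cite{HLT} use a related entropy bound in place of BMO.
Verification theorems for power utility in semimartingale models can be found in
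Nutz \cite{Nutz}.

Section \ref{sec:model} describes the model, and Section \ref{sec:bsde} contains the
stochastic analysis. Exponential utility is treated in Section \ref{sec:cara}, logarithmic
and power utility in Section \ref{sec:crra}. Section \ref{sec:conclusion} comments on the
scope of the argument.

\section{The model}
\label{sec:model}

The setting is that of \cite{CH}. Fix a finite horizon $T$ and an $n$-dimensional Brownian
motion $W$ on $(\Omega, {\cal F}, \p)$ with augmented filtration $({\cal F}_t)$.
We write ${\cal P}^{1 \times d}$ for the predictable $\mathbb{R}^{1 \times d}$-valued
processes and ${\cal P}$ if $d = 1$. Relations between such processes are understood
$\nu \otimes \p$-a.e., with $\nu$ the Lebesgue measure on $[0,T]$.

The interest rate is a constant $r \ge 0$, and there are $m \le n$ stocks with
$dS^i_t/S^i_t = \mu^i_t dt + \sigma^i_t dW_t$. The processes $\mu$ and $\sigma$ are bounded
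and predictable, $\sigma \sigma^T$ is invertible, and
$\theta = \sigma^T (\sigma \sigma^T)^{-1} (\mu - r1)$ is bounded. When $\theta$ is added to
a row vector, it is read as a row. If $\pi \in {\cal P}^{1 \times m}$ lists the amounts held
in the stocks and $p = \pi \sigma$, wealth $X = X^{(c,p)}$ is the solution of the linear
equation
\be \label{X}
dX_t = p_t (dW_t + \theta_t dt) + (r X_t + e_t - c_t) dt, \quad X_0 = x.
\ee
Here $e$ is predictable. For an ${\cal F}_T$-measurable $E$ and constants $\alpha > 0$ and
$\beta \in \mathbb{R}$, the quantity to be maximized is
\be \label{opt}
\E{\int_0^T \alpha e^{-\beta t} u(c_t) dt + e^{-\beta T} u(X_T + E)}.
\ee

A set $A \subset {\cal P}^{1 \times d}$ is {\bf sequentially closed} if it is closed under
a.e. limits of sequences. It is ${\cal P}$-{\bf stable} if
$\lambda a + (1-\lambda) a' \in A$ for all $a, a' \in A$ and all $\crl{0,1}$-valued
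$\lambda \in {\cal P}$, and ${\cal P}$-{\bf convex} if this holds for all $[0,1]$-valued
$\lambda \in {\cal P}$. Consumption and investment are constrained through sets
$C \subset {\cal P}$ and $Q \subset {\cal P}^{1 \times m}$, and we put
$P = \crl{\pi \sigma : \pi \in Q}$. The following is assumed in all three theorems of \cite{CH}.

\medskip \noindent
{\bf Standing assumption} \quad $C$ and $Q$ are non-empty, sequentially closed and
${\cal P}$-stable, and $P$ contains a bounded process $\bar{p}$.

\medskip \noindent
Since $\pi = p \sigma^T (\sigma \sigma^T)^{-1}$, the set $P$ is sequentially closed and
${\cal P}$-stable too. Optimization over such sets is handled by a standard selection
argument (compare \cite{CKV,KS}), which we include. A function $g(t,\omega,z)$ is called
predictable if it is so for each fixed $z$.

\begin{lemma} \label{lemsel}
Every non-empty, sequentially closed, ${\cal P}$-stable set $A \subset {\cal P}^{1 \times d}$
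contains a sequence $(a^j)$ such that
$$
\esssup_{a \in A} g(a) = \sup_j g(a^j)
$$
for all predictable $[-\infty,\infty)$-valued functions $g$ that are continuous in $z$.
If this process is finite and $g(t,\omega,z) \to -\infty$ for $|z| \to \infty$, it equals
$g(a)$ for some $a \in A$.
\end{lemma}

\begin{proof}
For each rational vector $z$, $\essinf_{a \in A} |z-a|$ is the infimum over a countable
subset of $A$. Let $(a^j)$ enumerate the union of these subsets. For $a \in A$ one has
$\inf_j |a - a^j| \le 2|a - z|$ for all rational $z$. So $\inf_j |a - a^j| = 0$, which gives
the first claim.

If $(b^k)$ is a sequence in $A$ and $J$ a predictable index, then
$b^J = \lim_k b^{J \wedge k}$ is in $A$. Now let $b^k$ be, at each $(t,\omega)$, the first
$a^j$ for which $g(a^j)$ is within $1/k$ of the supremum. This sequence is pointwise bounded.
Replace $b^k$ by the first $b^i$, $i \ge k$, whose first coordinate is within $1/k$ of the
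upper limit of the first coordinates, and repeat this for the other coordinates. The result
is a convergent maximizing sequence in $A$. Its limit is a maximizer.
\end{proof}

For $q \in {\cal P}^{1 \times n}$, let $\dist(q,P) = \essinf_{p \in P} |q-p|$, and let
$\Pi_P(q)$ be the set of $p \in P$ attaining it. By the lemma, $\dist(q,P)$ is obtained by
inserting $q_t$ into a function $\dist_t(z,P) = \inf_j |z - p^j_t|$, and $\Pi_P(q)$ is not
empty. If $P$ is ${\cal P}$-convex, $\Pi_P(q)$ has only one element because $|.|^2$ is
strictly convex. The triangle inequality gives
\begin{align}
\label{distlip}
\abs{\dist^2_t(z,P) - \dist^2_t(z',P)} &\le (|z| + |z'| + 2|\bar{p}_t|) \, |z-z'|,\\
\label{pbound}
|p| &\le 2|q| + |\bar{p}| \quad \mbox{for } p \in \Pi_P(q).
\end{align}

\section{BSDEs and martingales}
\label{sec:bsde}

A solution of the BSDE
\be \label{BSDE}
Y_t = \xi + \int_t^T f(s,Y_s,Z_s) ds + \int_t^T Z_s dW_s
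\ee
consists of a continuous adapted process $Y$ and a process $Z \in {\cal P}^{1 \times n}$
with $\int_0^T |Z_t|^2 dt < \infty$ a.s. We call it bounded if $Y$ is bounded.

We take two classical facts for granted; see Pardoux and Peng \cite{PP} and
El Karoui et al. \cite[Theorems 2.1 and 2.2]{EPQ}. Suppose $\xi$ is bounded and
${\cal F}_T$-measurable, $f$ is predictable and uniformly Lipschitz in $(y,z)$, and
$f(t,0,0)$ is bounded. Then \eqref{BSDE} has a unique solution with
$\mathbb{E} \int_0^T (Y_t^2 + |Z_t|^2) dt < \infty$. If $(Y',Z')$ corresponds to a second such
pair $(\xi',f')$, with $\xi \le \xi'$ and $f \le f'$ along one of the two solutions,
then $Y \le Y'$.

\begin{lemma} \label{lemmart}
Let $dY_t = -F_t dt - Z_t dW_t$ be an It\^o process and $L \in {\cal P}^{1 \times n}$.
Suppose that for a constant $K$,
$$
|Y| \le K, \quad F \le K(1+|Z|^2), \quad |L| \le K(1+|Z|).
$$
Then $\mathbb{E} \int_0^T |Z_t|^2 dt$ is bounded by a constant depending only on $K$ and $T$,
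and the stochastic exponential $D = {\cal E}(L \cdot W)$ is a martingale.
\end{lemma}

\begin{proof}
For $\lambda = 6K+2$, the drift of $D e^{\lambda Y}$ is
$$
\lambda D e^{\lambda Y} \brak{\frac{\lambda}{2} |Z|^2 - F - Z L^T}
\ge \lambda D e^{\lambda Y} (|Z|^2 - 3K) \ge D (a|Z|^2 - b),
$$
where $a = \lambda e^{-\lambda K}$ and $b = 3K \lambda e^{\lambda K}$. So $DG$ is a local
submartingale for
$$
G_t = e^{\lambda Y_t} - \int_0^t (a |Z_s|^2 - b) ds.
$$
Let $\tau = \inf \{t : \int_0^t |Z_s|^2 ds \ge j\} \wedge T$. Up to time $\tau$, $G$ is
bounded and $D$ is a martingale by Novikov's condition. Hence $\E{D_{\tau} G_{\tau}} \ge 0$,
and therefore,
$$
\E{D_{\tau} \int_0^{\tau} |Z_s|^2 ds} \le K' := \frac{e^{\lambda K} + bT}{a}.
$$
Taking $L = 0$ and $j \to \infty$ proves the first claim. For general $L$ one obtains
$\E{D_{\tau} 1_{\crl{\tau < T}}} \le K'/j$, and so
$\E{D_T} \ge \E{D_{\tau} 1_{\crl{\tau = T}}} \ge 1 - K'/j$ for every $j$.
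Thus the supermartingale $D$ is a martingale.
\end{proof}

\begin{lemma} \label{lembsde}
Let $\xi$ be ${\cal F}_T$-measurable and $f(t,y,z) = g(t,y) + q(t,z)$ for predictable
functions $g$ and $q$. Assume that $g$ is non-increasing in $y$ and Lipschitz on bounded
$y$-intervals, uniformly in $(t,\omega)$, and that for a constant $K$,
\begin{gather*}
|\xi| + |g(t,0)| + |q(t,0)| \le K, \qquad q(t,z) \le K(1+|z|),\\
|q(t,z) - q(t,z')| \le K (1+|z|+|z'|) |z-z'|.
\end{gather*}
Then \eqref{BSDE} has a bounded solution. For every bounded solution,
${\cal E}(L \cdot W)$ is a martingale whenever $L \in {\cal P}^{1 \times n}$ and
$|L|/(1+|Z|)$ is bounded.
\end{lemma}

\begin{proof}
The last statement follows from Lemma \ref{lemmart}. We construct a solution with
$|Y| \le M := K(1+T)$. So we may replace $g(t,y)$ by $g(t,(-M) \vee y \wedge M)$, which is
bounded and Lipschitz. Below, $N$ stands for constants that do not depend on $k$, $l$
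or $\varepsilon$.

{\sl Step 1: Approximation.} Write $q(t,z) = K(1+|z|) - \psi(t,z)$, so that $\psi \ge 0$.
For $k \ge 1$ set
$$
f_k(t,y,z) = g(t,y) + K(1+|z|) - \chi_k(z) \psi(t,z), \quad
\chi_k(z) = 1 \wedge \frac{k}{1+|z|}.
$$
Then $f_k$ decreases to $f$. For almost all $z$ one has $\psi \le N(1+|z|)^2$,
$|\nabla \psi| \le N(1+|z|)$ and $|\nabla \chi_k| \le \chi_k/(1+|z|)$. Hence
$|\nabla_z f_k| \le N \min(k,1+|z|)$. So each $f_k$ is Lipschitz, and
\be \label{lip}
|f_k(t,y,z) - f_k(t,y',z')| \le N|y-y'| + N(1+|z|+|z'|)|z-z'|.
\ee
Let $(Y^k,Z^k)$ be the solution for $(\xi,f_k)$. By comparison, $Y^k$ decreases in $k$.
Moreover, $f_k(t,y,0) \le K$ for $y \ge 0$ and $f_k(t,y,0) \ge -K$ for $y \le 0$. So
comparison with $\pm K(1+T-t)$ gives $|Y^k| \le M$, and Lemma \ref{lemmart} yields
$\mathbb{E} \int_0^T |Z^k_t|^2 dt \le N$.

{\sl Step 2: The logarithmic estimate.} Let $\varepsilon > 0$. The numbers $Y^k_0$ converge.
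So for all sufficiently large $k < l$, the process $\delta = Y^k - Y^l \ge 0$ satisfies
$\delta_0 \le \varepsilon$. Since $f_l \le f_k$, \eqref{lip} shows that the drift of $\delta$
is at most $N \delta + B |Z^k - Z^l|$, where $B = N(1+|Z^k|+|Z^l|)$. The process
$H = (Z^k - Z^l)/(\varepsilon + \delta)$ is square-integrable, and It\^o's formula together
with $B|H| \le B^2 + |H|^2/4$ gives
\be \label{log}
\log \brak{1 + \frac{\delta_t}{\varepsilon}} + \frac{1}{4} \int_0^t |H_s|^2 ds
\le \log 2 + \int_0^T (N + B_s^2) ds - \int_0^t H_s dW_s.
\ee
Both terms on the left are non-negative. Taking expectations at $t = T$ shows that
$\mathbb{E} \int_0^T |H_s|^2 ds \le N$. By \eqref{log} and Doob's inequality,
$$
S = \sup_t \log \brak{1 + \frac{\delta_t}{\varepsilon}} + \int_0^T |H_s|^2 ds
$$
then satisfies $\E{S} \le N$. But
$$
\sup_t |Y^k_t - Y^l_t| \le \varepsilon e^S \quad \mbox{and} \quad
\int_0^T |Z^k_t - Z^l_t|^2 dt \le \varepsilon^2 e^{2S} S.
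$$
Since $\p[S > s] \le N/s$ and $\varepsilon$ was arbitrary, $(Y^k,Z^k)$ is a Cauchy sequence
in probability with values in $C[0,T] \times L^2[0,T]$. Let $(Y,Z)$ be its limit.
Then $Y$ is adapted, $|Y| \le M$, and $Z$ can be chosen predictable.

{\sl Step 3: The limit.} The integrals $\int_t^T Z^k_s dW_s$ converge in probability to
$\int_t^T Z_s dW_s$. By \eqref{lip} and the Cauchy--Schwarz inequality,
$f_k(.,Y^k,Z^k) - f_k(.,Y,Z)$ tends to $0$ in $L^1[0,T]$ in probability. By dominated
convergence, so does $f_k(.,Y,Z) - f(.,Y,Z)$. Hence $(Y,Z)$ solves \eqref{BSDE}.
\end{proof}

The next lemma states the martingale optimality principle in a form that covers exponential
utility and power utility with exponents of both signs.

\begin{lemma} \label{lemver}
Let $\eta \neq 0$ be a constant and $U > 0$ an It\^o process with
\be \label{U}
dU_t = U_t \edg{L_t dW_t - (\kappa_t + \eta \Delta_t) dt},
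\ee
where $\kappa, \Delta \ge 0$ and $\int_0^T (|L_t|^2 + \kappa_t + \Delta_t) dt < \infty$ a.s.
Set $R_t = (U_t + \int_0^t \kappa_s U_s ds)/\eta$, and consider the condition
\be \label{int}
U \mbox{ is of class {\rm (D)}} \quad \mbox{and} \quad
\mathbb{E} \int_0^T \kappa_t U_t dt < \infty.
\ee
{\rm (i)} If $\eta > 0$ or \eqref{int} holds, then $\E{R_T} \le R_0$, with equality only
if $\Delta = 0$.\\
{\rm (ii)} If $\Delta = 0$ and ${\cal E}(L \cdot W)$ is a martingale, then \eqref{int} holds
and $R$ is a martingale.
\end{lemma}

\begin{proof}
The process $R_t + \int_0^t U_s \Delta_s ds$ is a local martingale. In (i) it is bounded
from below by a process of class (D), namely $0$ or $R$. So Fatou's lemma gives
$\E{R_T} + \mathbb{E} \int_0^T U_s \Delta_s ds \le R_0$.
In (ii), $U \le U_0 \, {\cal E}(L \cdot W)$ is of class (D), and
$\mathbb{E} \int_0^T \kappa_t U_t dt \le U_0$ because $\eta R$ is a positive local
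martingale. So $R$ is a local martingale of class (D).
\end{proof}

\section{CARA or exponential utility}
\label{sec:cara}

In this section $u(x) = -\exp(-\gamma x)$ with $\gamma > 0$, $C = {\cal P}$, and $e$ and
$E$ are bounded. Define $h$ by
$$
\frac{1}{h(t)} = e^{-r(T-t)} + \int_0^{T-t} e^{-rs} ds.
$$
Then $h(T) = 1$ and $h' = h(h-r)$. So \eqref{X} is equivalent to
\be \label{hX}
d(hX) = h \edg{p (dW + \theta dt) + (e - c + hX) dt}, \quad X_0 = x.
\ee

\begin{definition}
A pair $(c,p) \in {\cal P} \times P$ is admissible if
$\int_0^T (|c_t| + |p_t|^2) dt < \infty$ a.s., $\exp(-\gamma h X^{(c,p)})$ is of
class {\rm (D)} and $\mathbb{E} \int_0^T e^{-\gamma c_t} dt < \infty$.
\end{definition}

The relevant BSDE is \eqref{BSDE} with $\xi = E$ and
\be \label{fexp}
\begin{split}
f(t,y,z) = & - \frac{\gamma}{2} \dist^2_t \brak{z + \frac{\theta_t}{\gamma}, hP}
+ z \theta_t + \frac{|\theta_t|^2}{2\gamma}\\
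& + h(t)(e_t - y) + \frac{h(t)}{\gamma} \brak{\log \frac{h(t)}{\alpha} - 1}
+ \frac{\beta}{\gamma}.
\end{split}
\ee
By \eqref{distlip} and the sign of the first term, Lemma \ref{lembsde} applies with
$g(t,y) = -h(t) y$.

\begin{theorem} \label{thmexp}
Under the assumptions of this section, the BSDE with terminal value $E$ and driver
\eqref{fexp} has a unique bounded solution $(Y,Z)$. The maximum of \eqref{opt} over the
admissible pairs equals
$$
-\exp \edg{-\gamma (h(0) x + Y_0)}.
$$
A pair $(c,p)$ is admissible and optimal if and only if
\be \label{optexp}
c = h X^{(c,p)} + Y - \frac{1}{\gamma} \log \frac{h}{\alpha}
\quad \mbox{and} \quad p \in \Pi_P \brak{\frac{Z + \theta/\gamma}{h}}.
\ee
Such a pair exists. If $P$ is ${\cal P}$-convex, there is only one.
\end{theorem}

\begin{proof}
Fix any bounded solution $(Y,Z)$. We first solve \eqref{optexp}. A process $p$ as required
exists, and it is unique if $P$ is ${\cal P}$-convex. By \eqref{pbound}, $|p|/(1+|Z|)$ is
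bounded. Given $p$, condition \eqref{optexp} prescribes $c - hX$. So $X$ is obtained by
integrating \eqref{hX}, and this determines exactly one $c$, which is continuous.

Now let $(c,p)$ be admissible or satisfy \eqref{optexp}. Set
$$
U_t = e^{-\beta t - \gamma (h(t) X_t + Y_t)}, \quad
v = \gamma (c - hX - Y) + \log \frac{h}{\alpha}, \quad \kappa = h e^{-v}, \quad \eta = -1.
$$
Then $\kappa_t U_t = \alpha e^{-\beta t} e^{-\gamma c_t}$. So $\kappa$ is pathwise
integrable, and \eqref{opt} equals $\E{R_T}$. Since $Y$ is bounded, \eqref{int} is equivalent
to the last two conditions of admissibility. By \eqref{hX}, $dU/U$ has volatility
$L = \gamma (Z - hp)$ and drift
$$
-\beta + \gamma \edg{f(.,Y,Z) - hp\theta - h(e - c + hX)} + \frac{\gamma^2}{2} |hp - Z|^2.
$$
Inserting \eqref{fexp} and completing the square gives \eqref{U} with
$$
\Delta = \frac{\gamma^2}{2} \edg{\abs{hp - Z - \frac{\theta}{\gamma}}^2
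- \dist^2 \brak{Z + \frac{\theta}{\gamma}, hP}} + h \, (e^{-v} - 1 + v).
$$
Both summands are non-negative, and $\Delta = 0$ is equivalent to \eqref{optexp}.
By Lemma \ref{lemver}(i), an admissible pair has value at most $R_0 = -U_0$, with equality
only if \eqref{optexp} holds. Conversely, under \eqref{optexp}, $|L|/(1+|Z|)$ is bounded,
and so ${\cal E}(L \cdot W)$ is a martingale. By Lemma \ref{lemver}(ii), the pair is
admissible and has value $R_0$.

Finally, fix an optimal pair. We have shown that $R$ is a martingale, whichever bounded
solution is used to define it. Neither $R_T$ nor $\kappa U$ depends on this choice.
So $U$ does not either, and $(Y,Z)$ is unique.
\end{proof}

\section{CRRA utility}
\label{sec:crra}

Now let $u(x) = \log(x)$ or $u(x) = x^{\gamma}/\gamma$ with
$\gamma \in (-\infty,0) \cup (0,1)$. The function $u$ is extended to $0$ by its limit and to
negative arguments by $-\infty$. As in \cite{CH}, we assume $x > 0$ and $E = 0$ and write
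$e = \tilde{e} X$, $c = \tilde{c} X$ and $p = \tilde{p} X$. Here $\tilde{e}$ is a given bounded
predictable process, and the constraint is $(\tilde{c},\tilde{p}) \in C \times P$. Then
\be \label{logX}
d \log X = \tilde{p} \, dW
+ \brak{\tilde{p} \theta - \frac{1}{2} |\tilde{p}|^2 + r + \tilde{e} - \tilde{c}} dt.
\ee
The last assumption of \cite{CH} is that $u(\bar{c}) - \bar{c}$ is bounded for some
$\bar{c} \in C$. Equivalently, $\bar{c}$ and $u(\bar{c})$ are bounded.

Let $w$ be a predictable process with values in a compact subset of $(0,\infty)$. In
maximizing $w u(\tilde{c}) - \tilde{c}$ over $C$, negative values of $\tilde{c}$ can be
replaced by those of $\bar{c}$. So we may apply Lemma \ref{lemsel} to
$A = \crl{\tilde{c} \in C : \tilde{c} \ge 0}$ and $g(z) = w u(|z|) - |z|$. It shows that the
essential supremum is attained and is obtained by inserting $w_t$ into a function
$$
\Phi_t(s) = \sup_j \brak{s u(a^j_t) - a^j_t}, \quad s > 0.
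$$
We denote the set of maximizers by $\argmax_{a \in C} (w u(a) - a)$. If $C$ is
${\cal P}$-convex, it has only one element, by strict concavity. The function $\Phi_t$ is
convex, and
$$
s u(\bar{c}_t) - \bar{c}_t \le \Phi_t(s) \le \sup_{z \ge 0} \, (s u(z) - z).
$$
Hence it is bounded and Lipschitz on compact subsets of $(0,\infty)$, uniformly in
$(t,\omega)$. Since $u(z)/z \to 0$ for $z \to \infty$, every maximizer $\tilde{c}$ is bounded,
and then so is $u(\tilde{c}) = (\Phi(w) + \tilde{c})/w$.

\subsection{Logarithmic utility}

For $u(x) = \log(x)$, set
$$
\rho(t) = e^{-\beta T} + \int_t^T \alpha e^{-\beta s} ds \quad \mbox{and} \quad
h(t) = e^{\beta t} \rho(t).
$$

\begin{definition}
A pair $(\tilde{c},\tilde{p}) \in C \times P$ is admissible if
$$
\mathbb{E} \int_0^T \brak{|\log \tilde{c}_t| + \tilde{c}_t + |\tilde{p}_t|^2} dt < \infty.
$$
\end{definition}

Here the driver is
\be \label{flog}
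f(t,y) = \frac{1}{2} \dist^2_t(\theta_t,P) - \frac{1}{2} |\theta_t|^2
- \frac{\alpha y}{h(t)} - \Phi_t \brak{\frac{\alpha}{h(t)}} - r - \tilde{e}_t,
\ee
to which Lemma \ref{lembsde} applies with $q = 0$.

\begin{theorem} \label{thmlog}
Let $u(x) = \log(x)$. Under the assumptions of this section, the BSDE with terminal value $0$
and driver \eqref{flog} has a unique bounded solution $(Y,Z)$. The maximum of \eqref{opt}
over the admissible pairs equals $h(0)(\log(x) - Y_0)$. A pair $(\tilde{c},\tilde{p})$ is
admissible and optimal if and only if
\be \label{optlog}
\tilde{c} \in \argmax_{a \in C} \brak{\frac{\alpha}{h} \log(a) - a}
\quad \mbox{and} \quad \tilde{p} \in \Pi_P(\theta).
\ee
Such a pair exists. If $C$ and $P$ are ${\cal P}$-convex, there is only one.
\end{theorem}

\begin{proof}
Since $\rho' = -\alpha \rho/h$, a bounded solution satisfies
$d(\rho Y) = -\rho f(t,0) dt - \rho Z dW$. So it is determined by
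$$
\rho(t) Y_t = \E{\int_t^T \rho(s) f(s,0) ds \; \Big| \; {\cal F}_t}.
$$
For an admissible pair, \eqref{logX} and Fubini's theorem turn \eqref{opt} into
$$
h(0) \log(x) + \mathbb{E} \int_0^T \rho \edg{\frac{|\theta|^2 - |\tilde{p} - \theta|^2}{2}
+ r + \tilde{e} + \frac{\alpha}{h} \log(\tilde{c}) - \tilde{c}} dt.
$$
The bracket is at most $-f(t,0)$, with equality a.e. exactly if \eqref{optlog} holds.
Pairs satisfying \eqref{optlog} are admissible because $\tilde{c}$, $\log(\tilde{c})$ and
$\tilde{p}$ are bounded. Their existence, and their uniqueness in the convex case, were
shown above.
\end{proof}

\subsection{Power utility}

It remains to treat $u(x) = x^{\gamma}/\gamma$.

\begin{definition}
A pair $(\tilde{c},\tilde{p}) \in C \times P$ is admissible if $\tilde{c} \ge 0$,
$\int_0^T (\tilde{c}_t + |\tilde{p}_t|^2) dt < \infty$ a.s. and, in case $\gamma < 0$,
$X^{\gamma}$ is of class {\rm (D)} and $\mathbb{E} \int_0^T c_t^{\gamma} dt < \infty$.
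\end{definition}

With the abbreviation $v = (z + \theta_t)/(1-\gamma)$, the driver of \cite{CH} reads
\be \label{fpower}
\begin{split}
f(t,y,z) = \; & \frac{\gamma(1-\gamma)}{2} \brak{\dist^2_t(v,P) - |v|^2} - \frac{|z|^2}{2}\\
& - \gamma \Phi_t(\alpha e^y) - \gamma (r + \tilde{e}_t) + \beta.
\end{split}
\ee
Lemma \ref{lembsde} applies with $g(t,y) = -\gamma \Phi_t(\alpha e^y)$, which is
non-increasing because $u$ has the sign of $\gamma$ on $(0,\infty)$. The Lipschitz condition
in $z$ follows from \eqref{distlip}. For $\gamma > 0$, the linear upper bound follows from
$\dist^2_t(v,P) - |v|^2 \le |\bar{p}_t|^2 + 2 |\bar{p}_t| |v|$. For $\gamma < 0$, the
$\dist^2$-term is non-positive, and the other terms quadratic in $z$ add up to
$-|z|^2/(2(1-\gamma)) \le 0$.

\begin{theorem} \label{thmpower}
Let $u(x) = x^{\gamma}/\gamma$ with $\gamma \in (-\infty,0) \cup (0,1)$. Under the assumptions
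of this section, the BSDE with terminal value $0$ and driver \eqref{fpower} has a unique
bounded solution $(Y,Z)$. The maximum of \eqref{opt} over the admissible pairs equals
$x^{\gamma} e^{-Y_0}/\gamma$. A pair $(\tilde{c},\tilde{p})$ is admissible and optimal if and
only if
\be \label{optpower}
\tilde{c} \in \argmax_{a \in C} \brak{\frac{\alpha}{\gamma} a^{\gamma} e^Y - a}
\quad \mbox{and} \quad \tilde{p} \in \Pi_P \brak{\frac{Z + \theta}{1-\gamma}}.
\ee
Such a pair exists. If $C$ and $P$ are ${\cal P}$-convex, there is only one.
\end{theorem}

\begin{proof}
Fix any bounded solution $(Y,Z)$. We already know that a pair satisfying \eqref{optpower}
exists and is unique in the convex case. For every such pair, $\tilde{c}$, $u(\tilde{c})$ and
$|\tilde{p}|/(1+|Z|)$ are bounded.

Let $(\tilde{c},\tilde{p})$ be admissible or satisfy \eqref{optpower}. Set
$$
U_t = e^{-\beta t - Y_t} X_t^{\gamma}, \quad V = \frac{Z + \theta}{1-\gamma}, \quad
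\kappa = \alpha \tilde{c}^{\gamma} e^Y, \quad \eta = \gamma.
$$
Then $\kappa_t U_t = \alpha e^{-\beta t} c_t^{\gamma}$, so that \eqref{opt} equals $\E{R_T}$.
For $\gamma < 0$, \eqref{int} is equivalent to the two extra conditions of admissibility.
In all cases $\kappa$ is pathwise integrable (for $\gamma > 0$, use
$\tilde{c}^{\gamma} \le 1 + \tilde{c}$). By \eqref{logX}, $dU/U$ has volatility
$L = \gamma \tilde{p} + Z$ and drift
$$
f(.,Y,Z) - \beta + \frac{|Z|^2}{2}
+ \gamma \edg{\frac{1-\gamma}{2} \brak{|V|^2 - |\tilde{p} - V|^2} + r + \tilde{e} - \tilde{c}}.
$$
Inserting \eqref{fpower} gives \eqref{U} with
$$
\Delta = \frac{1-\gamma}{2} \edg{|\tilde{p} - V|^2 - \dist^2(V,P)}
+ \edg{\Phi(\alpha e^Y) - \brak{\frac{\alpha}{\gamma} \tilde{c}^{\gamma} e^Y - \tilde{c}}}.
$$
Both summands are non-negative, and $\Delta = 0$ is equivalent to \eqref{optpower}.
By Lemma \ref{lemver}(i), an admissible pair has value at most $R_0 = U_0/\gamma$, with
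equality only if \eqref{optpower} holds. Conversely, under \eqref{optpower}, $|L|/(1+|Z|)$ is
bounded, and so ${\cal E}(L \cdot W)$ is a martingale. By Lemma \ref{lemver}(ii), the pair is
admissible and has value $R_0$. Uniqueness of $(Y,Z)$ follows as in the last paragraph of the
proof of Theorem \ref{thmexp}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We derived the three theorems of \cite{CH}, under their original assumptions, from
It\^o calculus and the theory of Lipschitz BSDEs. Lemma \ref{lembsde} is less general than
the existence theorem of \cite{Kob}. The linear upper bound on the driver lets us work with a
single decreasing approximation, and the local Lipschitz condition is what makes the
logarithmic estimate \eqref{log} possible. Both hold here because $P$ contains a bounded
process. The BMO property of $Z \cdot W$, on which the proofs in \cite{CH} are built, was not
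used. It can be read off from the proof of Lemma \ref{lemmart}: for $L = 0$, the local
submartingale $G$ is bounded from above and hence a submartingale, which gives
$\mathbb{E} [\int_{\tau}^T |Z_t|^2 dt \mid {\cal F}_{\tau}] \le K'$ for all stopping times
$\tau \le T$. Like \cite{CH}, we do not cover unbounded income or payments, constrained
consumption with exponential utility, or $E \neq 0$ with CRRA utility.

\begin{thebibliography}{99}

\bibitem{BEK}
P. Barrieu and N. El Karoui (2013). Monotone stability of quadratic semimartingales with
applications to unbounded general quadratic BSDEs. {\sl Ann. Probab.} 41. arXiv:1101.5282.

\bibitem{BR}
J. Blanchet and J. Ruf (2016). A weak convergence criterion for constructing changes of
measure. {\sl Stoch. Models} 32. arXiv:1208.2606.

\bibitem{BE}
P. Briand and R. Elie (2013). A simple constructive approach to quadratic BSDEs with or
without delay. {\sl Stochastic Process. Appl.} 123, 2921--2939.

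\bibitem{BH}
P. Briand and Y. Hu (2008). Quadratic BSDEs with convex generators and unbounded terminal
conditions. {\sl Probab. Theory Related Fields} 141, 543--567.

\bibitem{CJ}
N. Champagnat and P.-E. Jabin (2018). Strong solutions to stochastic differential equations
with rough coefficients. {\sl Ann. Probab.} 46. arXiv:1303.2611.

\bibitem{CH}
P. Cheridito and Y. Hu (2011). Optimal consumption and investment in incomplete markets with
general constraints. {\sl Stoch. Dyn.} 11. arXiv:1010.0080.

\bibitem{CKV}
P. Cheridito, M. Kupper and N. Vogelpoth. Conditional analysis on $\mathbb{R}^d$.
arXiv:1211.0747.

\bibitem{CD}
G. Crippa and C. De Lellis (2008). Estimates and regularity results for the DiPerna--Lions
flow. {\sl J. Reine Angew. Math.} 616, 15--46.

\bibitem{EPQ}
N. El Karoui, S. Peng and M.-C. Quenez (1997). Backward stochastic differential equations in
finance. {\sl Math. Finance} 7, 1--71.

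\bibitem{HIM}
Y. Hu, P. Imkeller and M. M\"uller (2005). Utility maximization in incomplete markets.
{\sl Ann. Appl. Probab.} 15, 1691--1712.

\bibitem{HLT}
Y. Hu, G. Liang and S. Tang. Exponential utility maximization and indifference valuation with
unbounded payoffs. arXiv:1707.00199 (retitled in a later version).

\bibitem{KS}
Y. Kabanov and C. Stricker (2001). A teachers' note on no-arbitrage criteria.
{\sl S\'eminaire de Probabilit\'es XXXV}, Lecture Notes in Math. 1755, Springer, 149--152.

\bibitem{Kaz}
N. Kazamaki (1994). {\sl Continuous Exponential Martingales and BMO}.
Lecture Notes in Math. 1579, Springer.

\bibitem{Kob}
M. Kobylanski (2000). Backward stochastic differential equations and partial differential
equations with quadratic growth. {\sl Ann. Probab.} 28, 558--602.

\bibitem{Mor}
M.-A. Morlais (2009). Quadratic BSDEs driven by a continuous martingale and applications to
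the utility maximization problem. {\sl Finance Stoch.} 13, 121--150.

\bibitem{Nutz}
M. Nutz (2012). The Bellman equation for power utility maximization with semimartingales.
{\sl Ann. Appl. Probab.} 22, 363--406.

\bibitem{PP}
E. Pardoux and S. Peng (1990). Adapted solution of a backward stochastic differential
equation. {\sl Systems Control Lett.} 14, 55--61.

\bibitem{Tev}
R. Tevzadze (2008). Solvability of backward stochastic differential equations with quadratic
growth. {\sl Stochastic Process. Appl.} 118, 503--515.

\end{thebibliography}

\end{document}
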